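# Lifted Kalman Filtering with Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lifted Relational Kalman Filter tracks $N$ Gaussian variables in $O(Ng^2)$ operations per timestep, where $g$ is the number of groups of variables with a common observation history. Irregular observations quickly raise $g$ to $N$. We give a faster deterministic filter for relational Gaussian models with scalar variables in $k$ atoms. Run exactly, it takes $O(N+g\min\{g,kt\}^2)$ arithmetic operations at step $t$. Run with relative error $\epsilon$, it takes $O(Nk^2\log^2(1/\epsilon))$ operations at every step and for every observation pattern, provided that each atom has time-invariant private dynamics and is either contracting or tied to another atom by a fixed pairwise potential. The error does not grow with time, and the atom averages may be unstable and unobserved. For filters that are affine in the data, we prove a lower bound of $\Omega(N\min\{N,t,\log(1/\epsilon)\}/\log N)$ operations in a fixed contracting model. We also show that the polylogarithmic upper bound cannot extend to random walks.

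## 1 Introduction

Large populations of related quantities, such as house values or water levels in wells, are seldom measured on a common schedule. The Kalman Filter (KF) [Kalman, 1960] handles irregular measurements exactly, but a standard step is cubic in the number $N$ of state variables.

Lifted inference [Poole, 2003] saves work by treating interchangeable variables together. The Lifted Relational Kalman Filter (LRKF) [Choi *et al.*, 2011] starts from $k$ relational atoms and splits an atom whenever its variables receive different numbers of observations. Its main theorem (Theorem 5 there) bounds a step by $O(Ng^2)$ plus the cost of processing the observations, where $g$ is the number of groups after splitting. However, $\lceil\log_2N\rceil$ steps can separate all variables. Its authors identify this shattering as a limitation and suggest approximate regrouping as the only general remedy. Regrouping was developed in [Choi *et al.*, 2015].

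We propose the Compressed Relational Kalman Filter (CRKF), which never merges groups. Its exact version costs $O(N+g\min\{g,kt\}^2)$ at step $t$. This is never worse than the LRKF bound, and for fixed $k$ and $t$ it is linear in $N$ under any shattering. Its approximate version has relative error at most $\epsilon$ at all times. If each atom has time-invariant private dynamics and is contracting or anchored by a pairwise potential, a step costs $O(Nk^2\log^2(1/\epsilon))$. For these models, the LRKF bound for *unsplit* atoms thus extends to *all* observation patterns, up to a factor $\log^2(1/\epsilon)$.

The main idea is to compare the model with a copy in which the variables do not interact. Over $L$ steps, their covariances come to differ by a matrix of rank $O(kL)$. Meanwhile the covariance of the copy is squeezed between two diagonal matrices. Replacing it by the upper one amounts to a slight increase in process noise, and errors of that kind do not accumulate.

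We also prove unconditional lower bounds in an arithmetic model. They show that no exact filter has linear cost uniformly in time, and that regrouping cannot prevent shattering at inverse polynomial accuracy.

Section 2 defines the problem and Section 3 derives the filter. Section 4 gives the algorithm and the main theorem. Section 5 states the lower bounds, and Section 6 treats a housing market. Sections 7 and 8 cover related work and open problems.

## 2 Model and Problem Definitions

We write the models of [Choi *et al.*, 2011] in matrix form. As in the derivations there, variables are scalar, and a potential between state variables links either all pairs from two atoms or each variable to its own successor. We use $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean and spectral norms. The $i$th entry of a diagonal matrix $d$ is $d(i)$. Costs count exact arithmetic operations and comparisons.

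### 2.1 Relational Gaussian Models (RGMs)

The coordinates of the state $x_t\in\mathbb R^N$ are partitioned into $k$ atoms, with membership matrix $E\in\{0,1\}^{N\times k}$.

**Relational Transition Models (RTMs)** specify

$$x_t=A_tx_{t-1}+u_t+w_t,\qquad A_t=a_t+EB_tE^\top,\qquad Q_t=q_t+EC_tE^\top\succ0,\tag{1}$$

with independent noises $w_t\sim\mathcal N(0,Q_t)$. The *private parameters* $a_t$ and $q_t\succ0$ are diagonal and constant on atoms. The $k\times k$ matrix $B_t$ and the control vector $u_t$ are arbitrary. We put $x_0=0$, so step 1 encodes the prior $\mathcal N(u_1,Q_1)$. For $t\ge2$ we require $C_t\succeq0$.

A product of RTM potentials, normalized as a conditional density, has this form with $C_t=0$.¹ On an atom with only one variable we take $a_t=0$ and absorb its coefficient into $B_t$.

**Relational Observation Models (ROMs)** and **Relational Pairwise Models (RPMs)** together contribute a factor $\exp(-\frac12\|y_t-G_tx_t\|^2)$. We write

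$$H_t=G_t^\top G_t=\lambda_t+EF_tE^\top,\qquad \eta_t=G_t^\top y_t,\tag{2}$$

where $\lambda_t\succeq0$ is diagonal and $F_t$ is symmetric. Observing $x_t(i)$ with noise variance $\sigma^2$ adds $\sigma^{-2}$ to $\lambda_t(i)$. An RPM between distinct atoms of sizes $n$ and $n'$ has quadratic form $\sum_{i,j}(x_t(i)-Rx_t(j))^2/\sigma^2$. It adds $n'/\sigma^2$ to $\lambda_t$ on the first atom and $R^2n/\sigma^2$ on the second, and its cross terms go into $F_t$.

An atom is *time-invariant* if its private parameters equal constants $a,q$ for all $t\ge2$. Such an atom is *contracting* if $|a|<1$. It is *anchored* if, for a constant $\beta>0$, we have $\lambda_t(i)\ge\beta$ for all its variables and all $t$. An RPM with $R\ne0$ between distinct atoms, applied at every step, anchors both of them even when nothing is observed.

¹ An unnormalized product leaves an extra factor of the form (2) on $x_{t-1}$. Include it in the evidence of step $t-1$, and report that step's posterior by a second update that omits it.

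### 2.2 Input and Observation Association

The *observation pattern* is the sequence $\lambda_1,\lambda_2,\dots$. It is revealed online and need not be constant on atoms.

At step $t$, the *groups* partition each atom so that $\lambda_1,\dots,\lambda_t$ are constant on each group. Groups are only ever split. We write $g_t$ for their number, so $k\le g_t\le N$. The partition maintained by the LRKF qualifies, and so does the partition into single variables. Our bounds exclude the pass over the raw input that forms $u_t,\lambda_t,\eta_t$ and refines the groups.

### 2.3 A Relational Filtering Problem

For $P,H\succeq0$, let $U_H(P)=(I+PH)^{-1}P$. Starting from $\mu_0=0$ and $P_0=0$, the exact posterior $\mathcal N(\mu_t,P_t)$ satisfies

$$\begin{aligned}
P_t^-&=A_tP_{t-1}A_t^\top+Q_t,& \mu_t^-&=A_t\mu_{t-1}+u_t,\\
P_t&=U_{H_t}(P_t^-),& \mu_t&=\mu_t^-+P_t(\eta_t-H_t\mu_t^-).
\end{aligned}\tag{3}$$

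Give $y=(y_1,\dots,y_t)$ the law defined by $y_s=G_sx_s+e_s$, with independent standard normal $e_s$. Let $\chi_t=\|\mathrm{Cov}(y)^{-1/2}(y-\mathbb Ey)\|$. A filter with output $(\hat\mu_t,\hat P_t)$ is **$\epsilon$-accurate** if, for all $t$ and all values of $y$,

$$P_t\preceq\hat P_t\preceq(1+\epsilon)P_t,\qquad \|P_t^{-1/2}(\hat\mu_t-\mu_t)\|\le\epsilon\chi_t.\tag{4}$$

Since (4) holds for all values, it covers RPMs, whose entries in $y$ are fixed. We take $\epsilon\in[0,1/2]$, and $\epsilon=0$ means exact.

A filter is *affine* if $\hat\mu_t$ is affine in $y$. For such a filter, (4) says that the map from whitened data to whitened error has norm at most $\epsilon$. Under the law above, it follows that

$$\mathbb E\,(\hat\mu_t-\mu_t)(\hat\mu_t-\mu_t)^\top\preceq\epsilon^2P_t.$$

Every linear query is then answered to within $\epsilon$ posterior standard deviations in root mean square, whatever $N$ and $t$ are.

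## 3 Compressed Relational Kalman Filter

The CRKF has exact prediction and update steps, and an occasional compression step.

### 3.1 Lifted Forms

A *lifted form* of *width* $r$ is an expression $d+WSW^\top$. Here $d\succeq0$ is diagonal, $S$ is a symmetric $r\times r$ matrix, and both $d$ and the rows of $W$ are constant on groups. The matrix $S$ may be indefinite. We call $d$ the *diagonal part* and store one row of $W$ per group.

**Lemma 1** *Consider a lifted form of width $r=O(g)$ over $g$ groups. Multiplying it by a vector costs $O(N+gr)$, and listing its diagonal entries costs $O(N+gr^2)$. In $O(gr^2)$ operations it can be reduced to width $\mathrm{rank}(WSW^\top)\le g$ without changing the matrix or its diagonal part.*

**Proof** The vector $W^\top z$ depends only on the group sums of $z$. The matrix $WS$ and the diagonal entries are computed once per group.

For the reduction, Gaussian elimination gives $W=W_1T$, where $W_1$ is a maximal independent set of columns of $W$. The symmetric matrix $TST^\top$ equals $VS_1^{-1}V^\top$, where $V$ is a maximal independent set of its columns and $S_1$ is the corresponding principal submatrix. Replace $(W,S)$ by $(W_1V,S_1^{-1})$. ■

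In the same way, a product $W^\top dW'$ of factors that are constant on groups is a sum over groups, weighted by their sizes.

### 3.2 Lifted Prediction

**Lemma 2** *Let $P=d+WSW^\top$ have width $r$. Let $A=a+EBE^\top$ and $Q=q+ECE^\top$, with $a$ and $q\succeq0$ diagonal and constant on atoms and $C$ symmetric. Then $APA^\top+Q$ has a lifted form with diagonal part $a^2d+q$ and width $r+2k$. It is computable in $O(g(r+k)^2)$ operations. If $B=C=0$, the width stays $r$.*

**Proof** Expanding $AdA^\top$ shows that we may take

$$W'=[\,AW,\ adE,\ E\,],\qquad S'=\begin{pmatrix}S&0&0\\0&0&B^\top\\0&B&BE^\top dEB^\top+C\end{pmatrix}.$$

The rows of $W'$ are constant on groups. If $B=C=0$, the last two blocks can be omitted. ■

### 3.3 Lifted Update

**Lemma 3** *Let $P,M\succeq0$, and let $H=\lambda+EFE^\top\succeq0$ be as in (2).*

*(i) We have $0\preceq U_H(P)\preceq P$, and $U_H$ is monotone.*

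*(ii) $U_H(P)-U_H(M)=(I+PH)^{-1}(P-M)(I+HM)^{-1}$.*

*(iii) With $P'=U_\lambda(P)$,*

$$U_H(P)=P'-P'E\,(I+FE^\top P'E)^{-1}F\,E^\top P'.$$

*(iv) If $P=d+WSW^\top$ is a lifted form and $\theta=(I+d\lambda)^{-1}$, then*

$$U_\lambda(P)=\theta d+\theta W\,(I+SW^\top\lambda\theta W)^{-1}S\,W^\top\theta.$$

**Proof** The matrix $I+PH$ is invertible because $PH$ has nonnegative eigenvalues. For $P\succ0$ we have $U_H(P)=(P^{-1}+H)^{-1}$. This gives (i), and singular $P$ follows by continuity.

For (ii), write $U_H(M)=M(I+HM)^{-1}$ and use $P(I+HM)-(I+PH)M=P-M$.

For (iii), the factorization $I+PH=(I+P\lambda)(I+P'EFE^\top)$ gives $U_H(P)=(I+P'EFE^\top)^{-1}P'$. Now apply the Woodbury identity.

For (iv), part (ii) gives $U_\lambda(P)-\theta d=(I+P\lambda)^{-1}WSW^\top\theta$. Also

$$(I+P\lambda)\,\theta W=W(I+SW^\top\lambda\theta W).$$

The last factor has determinant $\det((I+P\lambda)\theta)\ne0$. Solve for $(I+P\lambda)^{-1}W$ and substitute. ■

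Applying (iv) and then (iii) updates a form of width $r=O(g)$ in $O(g(r+k)^2)$ operations. The diagonal part becomes $U_\lambda(d)$. The width grows by at most $k$, and not at all if $F=0$. In particular, individual observations never increase the width.

### 3.4 Lifted Compression

The *full step* and the *private step* act on predicted covariances by

$$\mathcal T_t(P)=A_tU_{H_{t-1}}(P)A_t^\top+Q_t,\qquad \mathcal R_t(P)=a_tU_{\lambda_{t-1}}(P)a_t+q_t.$$

Let $\mathcal R_{s,t}=\mathcal R_t\circ\dots\circ\mathcal R_{s+1}$. On diagonal matrices, this map runs one scalar KF variance recursion per variable.

Define diagonal matrices $v_0=0$ and $v_t=a_t^2v_{t-1}+q_t$. Let $\Pi=I-E(E^\top E)^{-1}E^\top$ be the projection that subtracts atom averages.

Compression happens at *checkpoints*. Step 1 is a checkpoint, with $\hat P_1^-=Q_1$ and $Z_1=0$. For $t>1$, let $s<t$ be the latest checkpoint and put

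$$M_t=\mathcal R_{s,t}(\Pi\hat P_s^-\Pi),\qquad \underline d_t=\mathcal R_{s,t}(0),\qquad \overline d_t=\mathcal R_{s,t}(2v_s).\tag{5}$$

Step $t$ is a checkpoint if $\overline d_t-\underline d_t\preceq\epsilon q_t$. We set

$$\hat P_t^-=\mathcal T_t(\hat P_{t-1}^-)+Z_t,\qquad Z_t=\begin{cases}\overline d_t-M_t&\text{at a checkpoint,}\\0&\text{otherwise.}\end{cases}\tag{6}$$

Finally, $\hat P_t=U_{H_t}(\hat P_t^-)$, and $\hat\mu_t$ follows (3) with $\hat P_t$ in place of $P_t$.

**Lemma 4** *For all $t$, we have $0\preceq Z_t\preceq\epsilon q_t$, $\hat P_t^-\succ0$ and $\Pi\hat P_t^-\Pi\preceq2v_t\Pi$.*

**Proof** The projection $\Pi$ commutes with $a_t,q_t,v_t$, and $\Pi E=0$. Hence $\Pi A_t=a_t\Pi$ and $\Pi Q_t\Pi=q_t\Pi$. This settles $t=1$.

For $t>1$, induction gives $0\preceq\Pi\hat P_s^-\Pi\preceq2v_s$. By Lemma 3(i), $\underline d_t\preceq M_t\preceq\overline d_t$. The checkpoint test then gives $0\preceq Z_t\preceq\epsilon q_t$, and so $\hat P_t^-\succeq Q_t\succ0$. Since $\hat P_{t-1}\preceq\hat P_{t-1}^-$,

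$$\Pi\hat P_t^-\Pi\preceq a_t\Pi\hat P_{t-1}^-\Pi a_t+(1+\epsilon)q_t\Pi\preceq2v_t\Pi.\qquad■$$

**Lemma 5** *If $s<t$ are consecutive checkpoints, then $\mathrm{rank}(\hat P_t^--\overline d_t)\le2k+3k(t-s)$.*

**Proof** Let $P,M\succeq0$, fix a step $j$, and put $X=U_{H_{j-1}}(P)$. Then $\mathcal T_j(P)-\mathcal R_j(M)$ is the sum of

$$A_jXA_j^\top+Q_j-a_jXa_j-q_j,\qquad a_j\big(X-U_{\lambda_{j-1}}(P)\big)a_j,\qquad a_j\big(U_{\lambda_{j-1}}(P)-U_{\lambda_{j-1}}(M)\big)a_j.$$

The first term has the form $EY+Y'E^\top$, so its rank is at most $2k$. The second has rank at most $k$ by Lemma 3(iii). The third has rank at most $\mathrm{rank}(P-M)$ by Lemma 3(ii). Thus one step raises the rank of the difference by at most $3k$.

At step $s$, the difference $\hat P_s^--\Pi\hat P_s^-\Pi$ has rank at most $2k$, because $I-\Pi$ has rank $k$. No compression occurs strictly between $s$ and $t$. So $\mathcal T_t(\hat P_{t-1}^-)-M_t$ has rank at most $2k+3k(t-s)$. By (6), this matrix is $\hat P_t^--\overline d_t$. ■

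**Lemma 6** *The filter defined by (5) and (6) is affine and $\epsilon$-accurate.*

**Proof** The matrices $Z_s$ do not depend on $y$. So the filter is the exact KF of the model with noise covariances $Q_s+Z_s$, and it is affine. Lemma 4, together with $Z_1=0$ and $C_s\succeq0$ for $s\ge2$, gives $Q_s\preceq Q_s+Z_s\preceq(1+\epsilon)Q_s$.

Fix $t$ and let $\xi=(Q_s^{-1/2}w_s)_{s\le t}$. There are matrices $V,\Gamma$, common to both models, such that

$$x_t-\mathbb Ex_t=V\xi,\qquad \tilde y:=y-\mathbb Ey=\Gamma\xi+e.$$

The prior covariance of $\xi$ is $I$ in the true model. In the modified model it is some $\Xi$ with $I\preceq\Xi\preceq(1+\epsilon)I$. The posterior precisions of $\xi$ are therefore $J=I+\Gamma^\top\Gamma$ and $\hat J=J-Y$, where

$$0\preceq Y=I-\Xi^{-1}\preceq\tfrac{\epsilon}{1+\epsilon}I.$$

As $J\succeq I$, we get $J/(1+\epsilon)\preceq\hat J\preceq J$. Since $P_t=VJ^{-1}V^\top$ and $\hat P_t=V\hat J^{-1}V^\top$, the first part of (4) follows.

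Let $\xi^*=J^{-1}\Gamma^\top\tilde y=\Gamma^\top(I+\Gamma\Gamma^\top)^{-1}\tilde y$. Then $\|\xi^*\|\le\chi_t$, because $\mathrm{Cov}(y)=I+\Gamma\Gamma^\top$. Moreover,

$$\hat\mu_t-\mu_t=V(\hat J^{-1}-J^{-1})\Gamma^\top\tilde y=T\xi^*,\qquad T=V\hat J^{-1}Y.$$

From $\hat J\succeq I/(1+\epsilon)$ we obtain $\hat J^{-2}\preceq(1+\epsilon)\hat J^{-1}\preceq(1+\epsilon)^2J^{-1}$. Hence $TT^\top\preceq\epsilon^2P_t$, which gives the second part of (4). ■

## 4 Algorithms and Computational Complexity

Figure 1 implements (5) and (6). The matrices $P$ and $M$ are held as lifted forms and are reduced by Lemma 1 after each line.

```
PROCEDURE CRKF(model, inputs, observations, ε)
1. μ ← 0, P ← 0, v ← 0
2. For t = 1, 2, ...
   (a) Split groups, copying their rows;  v ← a_t² v + q_t
   (b) μ ← A_t μ + u_t;  P ← A_t P A_tᵀ + Q_t                 (§3.2)
   (c) If t > 1:  M ← R_t(M), lo ← R_t(lo), hi ← R_t(hi)
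   (d) If t > 1 and hi − lo ≤ ε q_t:  P ← hi + (P − M)        (§3.4)
   (e) If t = 1 or (d) applied:  M ← ΠPΠ, lo ← 0, hi ← 2v
   (f) P ← U_{H_t}(P);  μ ← μ + P(η_t − H_t μ)                (§3.3)
   (g) Output μ, the lifted form of P, and all N variances
```

Figure 1: The Compressed Relational Kalman Filter.

The cost depends on how fast the scalar filters forget their initial variances. Define the **private memory** $L(\epsilon)$ as the least integer $L\ge1$ such that

$$\mathcal R_{s,s+L}(2v_s)-\mathcal R_{s,s+L}(0)\preceq\epsilon q_{s+L}\qquad\text{for all }s\ge1,\tag{7}$$

or $\infty$ if there is none. It does not involve $B_t$, $C_t$ or $F_t$, and the algorithm does not need to know it.

**Lemma 7** *Every lifted form used at step $t$ has width $O(\min\{g_t,kt,kL(\epsilon)\})$.*

**Proof** Line (e) is Lemma 2 with $A=\Pi$ and $Q=0$. It gives $M$ the diagonal part of $P$ and at most $2k$ more columns. Until the next checkpoint, both diagonal parts evolve by the private step, and the width of $M$ does not grow.

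The diagonal parts therefore cancel in $P-M$ in line (d). Concatenating the two low-rank parts gives a form for the new $P$ with diagonal part $\overline d_t$. By Lemma 5, its reduced width is at most $2k+3k(t-s)$.

The width of $\hat P_1^-$ is at most $k$, and a step without compression adds at most $3k$. So $\hat P_t^-$ has width at most $3kt$. By (7), a checkpoint occurs within $L(\epsilon)$ steps of the previous one, so the width is also at most $6kL(\epsilon)$. By Lemma 1 it is at most $g_t$. Every intermediate form has at most twice the resulting bound plus $O(k)$ columns, and $k\le g_t$. ■

**Lemma 8** *Let $\epsilon>0$, and let variable $i$ lie in a time-invariant atom with parameters $a,q$. Entry $i$ of (7) holds for every $L\ge L_0$ in each of the following cases.*

*(i) If $|a|<1$, then $L_0=O(\log(1/\epsilon))$.*

*(ii) If every $\Delta$ consecutive steps include one with $\lambda_t(i)\ge\beta>0$, then $L_0=O(\Delta\log(\Delta/\epsilon))$.*

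*The constants depend only on $a,q,q_1(i)$ and $\beta$.*

**Proof** Rescale so that $q=1$, adjusting $\lambda$ and $\beta$ accordingly, and drop the index $i$. Let $p_j\ge p_j'$ follow the recursion

$$p_{j+1}=\frac{a^2p_j}{1+\lambda_jp_j}+1$$

from $p_s=2v_s$ and $p_s'=0$. Both are at least 1 for $j>s$, and

$$p_{j+1}-p_{j+1}'=\frac{a^2(p_j-p_j')}{(1+\lambda_jp_j)(1+\lambda_jp_j')}.\tag{8}$$

We must show $p_t-p_t'\le\epsilon$ for $t=s+L$.

In case (i), $v_s\le v_1+1/(1-a^2)$, and (8) gives $p_t-p_t'\le2v_sa^{2L}$.

In case (ii), a step with $\lambda_j\ge\beta$ leaves a posterior variance of at most $1/\beta$. So for all $j\ge s':=s+\Delta$,

$$p_j\le\bar p:=\max(1,a^2)^\Delta(1/\beta+\Delta).$$

Let $\delta_j=p_j/p_j'-1$, so that $\delta_{s'}\le\bar p$. Since $p_{j+1}'\ge a^2p_j'/(1+\lambda_jp_j')$, equation (8) gives $\delta_{j+1}\le\delta_j/(1+\lambda_jp_j)$. Thus, for $L\ge\Delta$,

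$$p_t-p_t'\le\bar p^{\,2}\prod_{j=s'}^{t-1}\frac1{1+\lambda_jp_j}.$$

If $|a|\le1$, then $\bar p=1/\beta+\Delta$ and the product is at most $(1+\beta)^{-\lfloor(L-\Delta)/\Delta\rfloor}$. This gives the claim.

If $|a|>1$, use $(1+\lambda_jp_j)^{-1}\le p_{j+1}/(a^2p_j)$. The product telescopes to at most $\bar p\,|a|^{-2(L-\Delta)}$. Since $\log\bar p=O(\Delta)$, it suffices to take $L_0=O(\Delta+\log(1/\epsilon))$. ■

We can now state the main theorem.

**Theorem 9** *For every RGM of Section 2, every observation pattern and every $\epsilon\in[0,1/2]$, the CRKF is $\epsilon$-accurate. Step $t$ takes $O(N+g_tr^2)$ operations and stores $O(N+g_tr)$ numbers, where*

$$r=\min\{g_t,\ kt,\ kL(\epsilon)\}.$$

*In particular:*

*(a) With $\epsilon=0$ the filter is exact, and step $t$ costs $O(N+g_t\min\{g_t,kt\}^2)$.*

*(b) Let $\epsilon>0$. Suppose that every atom with more than one variable is time-invariant and is contracting or anchored. Then every step costs*

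$$O\big(N+g_tk^2\log^2(1/\epsilon)\big)\subseteq O\big(Nk^2\log^2(1/\epsilon)\big).$$

*(c) In (b), also allow time-invariant atoms in which every variable is observed with precision at least $\beta$ at least once in every $\Delta$ consecutive steps. Then every step costs $O(N+g_tk^2\Delta^2\log^2(\Delta/\epsilon))$.*

*The constants in (b) and (c) depend only on the private parameters and $\beta$.*

**Proof** Accuracy is Lemma 6. A step uses a constant number of the operations in Lemmas 1–3, on forms of width $O(r)$ by Lemma 7. Since $k\le r\le g_t$, these cost $O(N+g_tr^2)$. Multiplying a vector by $A_t$ or $H_t$ costs $O(N+k^2)$. This proves the general bound and (a).

On atoms with one variable, $a_t=0$ and (7) holds for every $L$. Lemma 8 covers the other atoms, with $\Delta=1$ for anchored ones. Taking the largest $L_0$ gives (b) and (c). ■

Part (a) improves on the LRKF even when no atom is split, from $O(Nk^2)$ to $O(N+k^3)$. Individual control inputs cause no splitting, since $u_t$ enters only the mean.

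The dominant operations are matrix products, inversions and rank factorizations. If $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations with $\omega>2$, each of these costs $O(g_tr^{\omega-1})$ [Ibarra *et al.*, 1982]. A step then costs $O(N+g_tr^{\omega-1})$.

## 5 Lower Bounds

Let $\mathcal M_a$ be the model with one atom, $A_t=aI$, $Q_t=I+\mathbf 1\mathbf 1^\top$, $u_t=0$ and no RPMs. At each step, each variable is observed once with unit noise variance or not at all.

We charge an affine filter only for a straight-line program over $+,-,\times,/$ that computes $\hat\mu_t$ from the new values $y_t$. The program and its real constants may depend arbitrarily on the pattern and on earlier values. Thus covariance calculations, storage and all earlier work are free. Each output is written by its own instruction, so the cost is at least $N$. Every exact filter is affine.

**Theorem 10** *Let $N\ge32$.*

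*(a) In $\mathcal M_{1/2}$, for every $t$ and $\epsilon\in[0,1/2]$, every $\epsilon$-accurate affine filter has a pattern on which step $t$ costs*

$$\Omega(N\ell_*/\log N),\qquad \ell_*=\min\{N,\ t,\ \log_2(1/\epsilon)\}.$$

*(b) In $\mathcal M_{1/2}$, let $\epsilon\le N^{-40}$ and $t>\lceil\log_2N\rceil$. There is a pattern with the following property. If $\hat P_t$ satisfies (4) and is invariant under permutations within the classes of a partition, then that partition has at least $N-\lceil\log_2N\rceil-1$ classes.*

*(c) In $\mathcal M_1$, let $\epsilon\le N^{-40}$. Every $\epsilon$-accurate affine filter has a pattern on which some step $t\le N$ costs $\Omega(N^{3/2}/\log N)$.*

The proof is in Appendix A. The exponent 40 is not optimized.

In $\mathcal M_{1/2}$, the CRKF costs $O(N\ell_*^2)$, or $O(N\ell_*^{\omega-1})$ with fast multiplication. So the same quantity $\ell_*$ governs both bounds. In particular, exact filtering needs $\Omega(N^2/\log N)$ operations in the worst case once $t\ge N$.

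Part (b) separates compression from regrouping. At $\epsilon=N^{-40}$, any regrouping leaves $N-O(\log N)$ groups and the LRKF bound is cubic, while the CRKF costs $O(N\log^2N)$. Part (c) shows that no affine filter achieves the bound of Theorem 9(b) for all time-invariant models.

## 6 Application to a Housing Market

Consider a housing model like that of [Choi *et al.*, 2011], with a time-invariant atom of house values and a single market index. Sales are observations of individual houses.

Suppose that a fixed RPM ties the houses to the index, or that deviations from the average house value contract. Then Theorem 9(b) gives $O(N\log^2(1/\epsilon))$ operations per step for any sequence of sales. The index may grow exponentially and need never be observed.

If neither condition holds, suppose instead that each house sells independently with probability $\pi$ at each step, with fixed observation noise. By a union bound, with probability at least $1-\delta$ no house goes unsold for $\Delta=\lceil\pi^{-1}\ln(NT/\delta)\rceil$ consecutive steps among the first $T$. For fixed $\pi$, Theorem 9(c) then bounds each of these steps by $N\,\mathrm{polylog}(NT/(\delta\epsilon))$. The accuracy guarantee holds whether or not this event occurs.

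## 7 Related Work

The closest works are the LRKF [Choi *et al.*, 2011] and its extension by approximate regrouping [Choi *et al.*, 2015]. From the first we take the model and the fact that observed values do not affect covariances. [Ahmadi *et al.*, 2011] lift the KF through message passing, and [Gehrke *et al.*, 2020] merge groups in discrete temporal models. All of these gain efficiency from exact or approximate symmetry given the evidence. To our knowledge, Theorem 9(b) is the first bound for relational Kalman filtering that is linear in $N$, with controlled relative error, uniformly over time and observation patterns.

The decomposition into averages and deviations used in Lemma 4 is standard in mean-field control and filtering [Arabneydi and Mahajan, 2016; Arabneydi and Aghdam, 2021]. Irregular observations couple the two components, so we use it only to bound a covariance.

Low-rank corrections maintained by the Woodbury identity are also well known. [Pnevmatikakis *et al.*, 2014] perturb the prior covariance and truncate the correction, exploiting stable dynamics and a small number of observations per step. Our width bound does not grow with the number of observations, because the diagonal part absorbs them. [Bonnabel *et al.*, 2024] project the Riccati flow onto diagonal plus low-rank matrices, and [Schmidt *et al.*, 2023] propagate low-rank covariances. In those two methods the rank is chosen by the user, whereas we bound the rank needed for a given accuracy.

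Several tools in our proofs are classical. Rank preservation for differences of Riccati iterates underlies the Chandrasekhar recursions [Morf *et al.*, 1974]. The analysis of filters with overstated noise goes back to [Heffes, 1966; Nishimura, 1966]. Lemma 8 is a scalar, quantitative instance of Riccati contraction [Bougerol, 1993]. Counting sign patterns [Warren, 1968] is a standard route to algebraic lower bounds. Our contributions are the compression rule (6), the resulting complexity bounds, and the encodings in Appendix A.

## 8 Conclusion and Future Work

We improved the complexity of exact relational Kalman filtering. For time-invariant atoms that are contracting or anchored, we showed that filtering at any fixed relative accuracy takes linear time per step, however the model shatters. Exact filtering cannot achieve this.

A gap of $\ell_*^{\omega-2}\log N$ remains between our upper and lower bounds. We have not settled unanchored atoms with $|a|>1$ and unbounded gaps between observations, or random walks at constant accuracy. The CRKF is accurate in both cases, but in general we guarantee only the cost of Theorem 9(a). We have not analyzed rounding errors or potentials that link atoms through shared logical variables.

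## A Details of the Lower Bounds

The plan is to hide many bits in the observation pattern, recover them from any good approximation of $P_t$, and count programs.

### A.1 Decoding the Covariance

In $\mathcal M_a$ with $a\in\{1/2,1\}$, write $x_s(i)=f_s+z_s(i)$. Here $f,z(1),\dots,z(N)$ are independent autoregressions with coefficient $a$ and unit noise, started at zero.

We place all observations in the last $\ell\le\min\{t,N\}$ steps and renumber these steps $1,\dots,\ell$. Let $O_i$ be the set of times at which variable $i$ is observed. Every $O_i$ contains $\ell$, so $P_t\preceq I$. The variables in $\mathcal P=\{1,\dots,\ell\}$ are *probes*, with $O_j=\{j,\ell\}$. The remaining variables form the set $\mathcal D$.

Let $K$ be the covariance of $(f_1,\dots,f_\ell)$, which is also that of each $z(i)$. Let $J_i$ be $(K_{O_iO_i}+I)^{-1}$, padded with zeros to size $\ell\times\ell$. The posterior covariance $\Sigma$ of $(f_1,\dots,f_\ell)$ satisfies

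$$\Sigma^{-1}=K^{-1}+\sum_iJ_i.\tag{9}$$

The quadratic form of $K^{-1}$ is $f_1^2/K_{11}+\sum_s(f_{s+1}-af_s)^2$ with $K_{11}\ge1$, so $\|K^{-1}\|\le4$. Hence $\|\Sigma^{-1}\|\le4+N\le2N$.

Given $f$, the variables are independent. The scalar KF shows that $x_t(i)$ has conditional mean $f_\ell+\sum_{s\in O_i}\kappa_{is}(y_s(i)-f_s)$, where

$$\kappa_{is}=\frac{p_s}{1+p_s}\,a^{\ell-s}\prod_{j\in O_i,\ j>s}\frac1{1+p_j}.\tag{10}$$

The $p_j$ are the predicted variances of $z(i)$. They lie in $[1,4/3]$ if $a=1/2$, and in $[1,\ell]$ if $a=1$ and $t=\ell$.

Put $\kappa_{is}=0$ for $s\notin O_i$, and let $\Phi_{is}=\mathbb 1[s=\ell]-\kappa_{is}$. The law of total covariance gives

$$P_t=d+\Phi\Sigma\Phi^\top,\tag{11}$$

where $d$ is diagonal. Both $d(i)$ and row $i$ of $\Phi$ depend on the pattern only through $O_i$.

Let $\Psi$ be the $\ell\times\ell$ matrix of probe rows of $\Phi$. Its entries lie in $[-1,1]$ and vanish outside the diagonal and the last column. By (10), its diagonal entries have magnitude at least $\gamma$, where

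$$\gamma=5^{-\ell}\quad(a=1/2),\qquad\gamma=1/(4N)\quad(a=1,\ t=\ell).$$

For an $N\times N$ matrix $X$, define

$$Y(X)=(X_{\mathcal{PP}}-d_{\mathcal{PP}})^{-1},\qquad D_1(X)=X_{\mathcal{DP}}Y(X)\Psi,\qquad D_2(X)=\Psi^\top Y(X)\Psi-K^{-1}.$$

These maps do not depend on the sets $O_i$ with $i\in\mathcal D$.

**Lemma 11** *Suppose $\|X-P_t\|\le\epsilon$ and $\rho:=16N^8\gamma^{-8}\epsilon\le1$. Then $Y(X)$ exists, and*

$$\|D_1(X)-\Phi_{\mathcal D}\|\le\rho,\qquad\Big\|D_2(X)-\sum_iJ_i\Big\|\le\rho.$$

**Proof** By (11), $Y(P_t)=\Psi^{-\top}\Sigma^{-1}\Psi^{-1}$. With (9), this shows that both differences vanish at $X=P_t$.

The entries of $\Psi^{-1}$ have magnitude at most $\gamma^{-2}$. Thus $\|\Psi^{-1}\|\le N\gamma^{-2}$ and $\|Y(P_t)\|\le\Lambda:=2N^3\gamma^{-4}$. The hypothesis implies $\Lambda\epsilon\le1/2$. So $Y(X)$ exists, $\|Y(X)\|\le2\Lambda$, and $\|Y(X)-Y(P_t)\|\le2\Lambda^2\epsilon$.

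Since $\|\Psi\|\le N$ and $\|P_t\|\le1$, the two errors are at most $N(2\Lambda+2\Lambda^2)\epsilon$ and $2N^2\Lambda^2\epsilon$. Both are at most $4N^2\Lambda^2\epsilon=\rho$. ■

### A.2 Counting Programs

Consider a family of patterns as above, indexed by strings of $b\le N^2$ bits. Call it *readable* if each bit has a fixed entry of $D_1$ or $D_2$ and a fixed threshold with the following property. Whenever $\|X-P_t\|\le\epsilon$, that entry is defined, and it is strictly below the threshold if the bit is 1 and strictly above it if the bit is 0.

We use the following theorem of [Warren, 1968]. If $b\ge n$, then $b$ real polynomials of degree at most $D\ge1$ in $n$ variables realize at most $(4eDb/n)^n$ sign vectors in $\{-,+\}^b$.

**Lemma 12** *On some pattern of a readable family, any $\epsilon$-accurate affine filter has cost $\Omega(b/\log N)$ at step $t$.*

**Proof** Set all values observed before step $t$ to zero. Then $\mu_t=P_ty_t$, and $\chi_t\le\|y_t\|$ because $\mathrm{Cov}(y)\succeq I$. Since $P_t\preceq I$, condition (4) implies $\hat\mu_t=Xy_t$ for a matrix $X$ with $\|X-P_t\|\le\epsilon$.

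Let $\sigma\ge N$ be the largest cost over the family, and pad all programs to length $\sigma$. We may assume $2\sigma\le b$, since otherwise the claim holds.

The *wiring* of a program records its output instructions and whether each operand is a given input, a given earlier result, or a constant. There are at most $(N+\sigma+1)^{2\sigma+N}$ wirings.

Differentiate a program at a point where it is defined. The differential of each instruction is a linear combination of those of its two operands. Hence the entries of the Jacobian $X$ are polynomials of degree at most $\sigma$ in $2\sigma$ real coefficients. These polynomials depend only on the wiring.

For each bit, subtract its threshold from its entry and multiply by $\det(X_{\mathcal{PP}}-d_{\mathcal{PP}})^2$. The result is a fixed polynomial of degree at most $2\ell$ in $X$, whose sign determines the bit. Applying Warren's theorem to each wiring gives

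$$2^b\le(N+\sigma+1)^{2\sigma+N}(4e\ell b)^{2\sigma}=N^{O(\sigma)}.\qquad■$$

### A.3 Proof of Theorem 10

**(a)** For $i\in\mathcal D$ and $s<\ell$, let one bit say whether $s\in O_i$. If it is 0, then $\Phi_{is}=0$. If it is 1, then (10) gives

$$\Phi_{is}\le-\tfrac12(3/14)^{\ell-s}\le-5^{-\ell}.$$

By Lemma 11, the family is readable from $D_1$ with threshold $-5^{-\ell}/2$ once $32N^85^{9\ell}\epsilon<1$. Since $5^9<2^{21}$ and $N\ge32$, it suffices that

$$\log_2(1/\epsilon)\ge21\ell+9\log_2N.\tag{12}$$

If $\ell_*\le84\log_2N$, the claim follows because the cost is at least $N$. Otherwise take $\ell=\lfloor\ell_*/42\rfloor$. Then (12) holds, and Lemma 12 applies with $b=(N-\ell)(\ell-1)=\Omega(N\ell_*)$.

**(b)** Take $\ell=\lceil\log_2N\rceil+1$, so that (12) holds. Give the variables of $\mathcal D$ pairwise distinct sets $O_i$. By (4), $\|\hat P_t-P_t\|\le\epsilon$, so row $i$ of $D_1(\hat P_t)$ determines $O_i$.

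Two variables of $\mathcal D$ in the same class would have equal covariances with every probe, and hence equal rows in $D_1(\hat P_t)$. So there are at least $N-\ell$ classes.

**(c)** Let $h=\lfloor\sqrt N/2\rfloor$ and $t=\ell=2h^2+1$. Divide the first $2h^2$ times into $h$ consecutive blocks. Each block consists of $h$ left times followed by $h$ right times.

Since $\ell+h^2\le N$, we can label $h^2$ variables of $\mathcal D$ by pairs $(j,j')\in\{1,\dots,h\}^2$. There is one bit for each block and each pair. If it is 1, variable $(j,j')$ is observed at the $j$th left time $s$ and the $j'$th right time $s'$ of that block. The variables of $\mathcal D$ have no other observations before time $\ell$.

Only the variable $i=(j,j')$ can be observed at both $s$ and $s'$. So entry $(s,s')$ of $\sum_mJ_m$ is 0 if the bit is 0, and equals $(J_i)_{ss'}$ if the bit is 1.

In the second case, $s$ and $s'$ are consecutive in $O_i$. The matrix $K_{O_iO_i}^{-1}$ is the precision of a sampled random walk. It is tridiagonal, with nonpositive off-diagonal entries, diagonal entries at most 2, and nonnegative row sums. Its $(s,s')$ entry is $-1/(s'-s)$. Thus $R=2I-K_{O_iO_i}^{-1}$ is entrywise nonnegative with row sums at most 2. On $O_i$,

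$$J_i=I-(I+K_{O_iO_i}^{-1})^{-1}=I-\sum_{n\ge0}\frac{R^n}{3^{n+1}},\qquad\text{so}\qquad(J_i)_{ss'}\le-\frac1{9N}.$$

For $\epsilon\le N^{-40}$, we have $\rho=2^{20}N^{16}\epsilon<1/(18N)$. The family is therefore readable from $D_2$ with threshold $-1/(18N)$. Lemma 12 applies with $b=h^3=\Omega(N^{3/2})$. ■
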